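# Sharper Lower Bounds for Dimension Reduction in ℓ₁

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brinkman and Charikar showed that some $n$-point subsets of $\ell_1$ need $n^{\Omega(1/D^2)}$ dimensions to embed into $\ell_1$ with distortion $D$, and $n^{1/2-O(\varepsilon\log(1/\varepsilon))}$ dimensions for distortion $1+\varepsilon$. Andoni, Charikar, Neiman and Nguyen later raised the second bound to $n^{1-O(1/\log(1/\varepsilon))}$. We give explicit point sets that require $n^{1-O(\varepsilon\log(1/\varepsilon))}$ dimensions. More precisely, for $1\le D\le 2$ they require $\frac18 n^{1-H(1/D)}$ dimensions, where $H$ is the binary entropy function. For each fixed $1<D\le2$, this exponent is exact for our sets. A second construction applies to large constant distortion. It raises the exponent from $(1+o(1))/(4\ln 2\cdot D^2)$ to $(1-o(1))/(2D^2)$, where $o(1)$ refers to $D\to\infty$. This improves the leading constant but not the order $1/D^2$.

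Key Words and Phrases: Metric spaces, embedding, dimension reduction, entropy

## 1. *Introduction*

A map $f$ from a metric space $(X,\Delta)$ into $\ell_1^d$ has distortion at most $D$ if, after rescaling,

$$\forall x,y\in X,\qquad \frac{\Delta(x,y)}{D}\le\|f(x)-f(y)\|_1\le\Delta(x,y).$$

We always use this scaling. Let $d(n,D)$ be the least $d$ such that every set of at most $n$ points in $\ell_1$ embeds into $\ell_1^d$ with distortion at most $D$. By the lemma of Johnson and Lindenstrauss [1984], the corresponding quantity for $\ell_2$ is $O(\log n)$ for every fixed $D>1$. For $\ell_1$ it is polynomial in $n$, and we would like to know the exponent. Throughout, $\log$ has base 2 and $H(p)=-p\log p-(1-p)\log(1-p)$.

*Known Results on Dimension Reduction.* Brinkman and Charikar [2005] used recursive diamond graphs to prove that, for fixed $D$,

$$d(n,D)\ge\Omega\big(n^{\beta_0(D)}\big),\qquad \beta_0(D)=\frac12\left(1-H\left(\frac12+\frac1{2D}\right)\right).$$

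For large $D$ this exponent is $(1+o(1))/(4\ln2\cdot D^2)\approx0.36/D^2$. For $D=1+\varepsilon$ it is $\frac12-O(\varepsilon\log\frac1\varepsilon)$. Lee and Naor [2004] found a short geometric proof of the bound $n^{\Omega(1/D^2)}$, and Naor et al. [2017] extended that bound to subspaces of the nuclear norm.

Andoni et al. [2011] replaced the diamond by a long cycle and obtained $d(n,1+\varepsilon)\ge n^{1-O(1/\log(1/\varepsilon))}$. Regev [2013] recovered both this bound and the exponent $\beta_0(D)$ by an entropy argument. To our knowledge, these are the best published lower bounds for constant distortion.

In the other direction, $d(n,1+\varepsilon)=O(n/\varepsilon^2)$ [Newman and Rabinovich 2013], and Reis and Rothvoss [2026] proved the same bound for $n$-dimensional subspaces. Tree metrics need only $O_\varepsilon(\log n)$ dimensions [Lee et al. 2013]. For $1<p<\infty$, a recent preprint [OpenAI 2026] shows that $n^{o(1)}$ dimensions suffice in $\ell_p$ at every fixed distortion greater than 1.

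*Our Results.* Our main result is that, for all $n\ge4$ and $1\le D\le2$,

$$d(n,D)\ge\tfrac18\,n^{1-H(1/D)}.$$

In particular, $d(n,1+\varepsilon)\ge n^{1-O(\varepsilon\log(1/\varepsilon))}/8$. To force $n^{1-\delta}$ dimensions, the bound of Andoni et al. needs $\varepsilon$ to be exponentially small in $1/\delta$. Ours needs only $\varepsilon=\Theta(\delta/\log(1/\delta))$.

The hard sets are shortest path metrics of weighted series-parallel graphs, and we determine their tradeoff. For fixed $1<D\le2$, the least possible dimension is $n^{1-H(1/D)+o(1)}$. For fixed $D>2$, it is $O(\log n)$.

For large distortion we use different sets. We show that, for each fixed $D\ge4$, $d(n,D)\ge n^{\beta(D)-o(1)}$ as $n\to\infty$, where

$$\beta(D)=\frac{1}{2D^2}\left(1-O\left(\frac{\log\log D}{\log D}\right)\right)\qquad\text{as }D\to\infty.$$

Thus $\beta(D)/\beta_0(D)\to2\ln2\approx1.39$. We do not improve the order $1/D^2$. For intermediate distortions, such as $D=2$, our bounds do not beat $\beta_0(D)$.

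*Organization.* Section 1.1 collects two known tools, and Section 1.2 outlines the proofs. Section 2 treats small distortion, with both the lower bound and the matching embedding. Section 3 treats large distortion. Section 4 lists open problems.

### 1.1. Entropy as a Proxy for Dimension

Our lower bounds use the method of Regev [2013], who notes its relation to the bound of Nayak [1999] on random access codes. We need it for trees whose leaves may have different depths.

Consider the $2d$ symbols $(j,+)$ and $(j,-)$, for $1\le j\le d$. A probability distribution $P$ on these symbols *represents* $v\in\mathbb R^d$ if $v_j=P(j,+)-P(j,-)$ for all $j$. If $P$ and $P'$ represent $v$ and $v'$, then

$$\|v-v'\|_1\le\|P-P'\|_1. \tag{1}$$

Every $v$ with $\|v\|_1\le1$ has a representation. Put mass $|v_j|$ on the symbol $(j,\operatorname{sign}v_j)$, and divide the remaining mass equally between $(1,+)$ and $(1,-)$. We write $\operatorname{Ent}(P)$ for Shannon entropy in nats.

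*Definition 1.1.* An *averaging tree* in $\ell_1^d$ is a finite rooted tree with a vector $v_u$, $\|v_u\|_1\le1$, at each node $u$. Each internal node $u$ also has a probability distribution $\mu_u$ on its children, and

$$v_u=\sum_{u'}\mu_u(u')\,v_{u'}.$$

We write $\pi(u)$ for the probability that the random walk from the root, with steps drawn from these distributions, visits $u$.

**Claim 1.** *In an averaging tree, there are distributions $P_u$ representing the $v_u$ such that $P_u=\sum_{u'}\mu_u(u')P_{u'}$ at every internal node. The quantities*

$$I_u=\operatorname{Ent}(P_u)-\sum_{u'}\mu_u(u')\operatorname{Ent}(P_{u'})$$

*satisfy $\sum_{u\text{ internal}}\pi(u)I_u\le\ln(2d)$.*

*Proof.* Choose representations at the leaves, and define the other $P_u$ by averaging. By linearity, $P_u$ represents $v_u$. The sum telescopes to

$$\operatorname{Ent}(P_{\rm root})-\sum_{u\text{ leaf}}\pi(u)\operatorname{Ent}(P_u)\le\ln(2d).\qquad\square$$

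Note that $I_u$ is the mutual information between a child $u'$ drawn from $\mu_u$ and a symbol drawn from $P_{u'}$.

For the upper bound, we sample from a stretch-limited embedding, as in Charikar and Sahai [2002] and Brinkman and Charikar [2005].

**Claim 2.** *Let $(X,\Delta)$ have $n\ge2$ points, and let $\gamma>0$. Suppose that a random map $\rho:X\to\mathbb R$ satisfies, for all $x,y$,*

$$\gamma\Delta(x,y)\le\mathbb E|\rho(x)-\rho(y)|\le\Delta(x,y),\qquad|\rho(x)-\rho(y)|\le s\Delta(x,y).$$

*Then, for $0<\xi<1$, $X$ embeds into $\ell_1^d$ with $d=\lceil6s\ln n/(\gamma\xi^2)\rceil$ and distortion at most $\frac{1+\xi}{\gamma(1-\xi)}$.*

*Proof.* Use $d$ independent copies of $\rho/d$ as coordinates. By the Chernoff bound, a given distance differs from its expectation by more than a $\xi$ fraction with probability at most $2\exp(-\xi^2\gamma d/(3s))\le2/n^2$. There are fewer than $n^2/2$ pairs. $\square$

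### 1.2. Proof Overview

In a recursive construction, each level contributes some information $I_u$ to the sum in Claim 1, and it also multiplies the number of points. The exponent of the lower bound is the information gained, divided by the logarithm of this growth.

A nearly isometric diamond contributes almost one bit, but it replaces one edge by four. This is the source of the exponent $\frac12$. A cycle of length $2m$ contributes almost $\log m$ bits for a growth factor of $2m$. However, its analysis needs $\varepsilon<1/(m-1)$, which leads to the loss $1/\log(1/\varepsilon)$.

Our observation is that, for $D<2$, it is enough to recurse on *one* side of the diamond. The other side is a single extra point. The triangle inequality at that point already forces the two edges on the first side to point in different directions. We keep almost one bit per level, and the number of edges only doubles.

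For large $D$, we replace the diamond by an $m$-dimensional hypercube. Its diagonals force about $m/(4D^2)$ nats of information. A typical edge on a random monotone path through the cube takes only about $m/2$ nats to describe. We recurse only on likely sequences of edges, so the exponent is the ratio $1/(2D^2)$.

## 2. *Small Distortion Requires Nearly Linear Dimension*

Let $k\ge1$ and $N=2^k$. Our points lie in $\{0,1\}^N$, and $|x|$ denotes the number of ones in $x$. For integers $a\le c$, write $(a,c]=\{a+1,\dots,c\}$. The *dyadic intervals* are those obtained from $(0,N]$ by repeated halving.

The set $X_k$ has two kinds of points.

- For $0\le t\le N$, the *path point* $p_t$ is the indicator vector of $(0,t]$.
- For each dyadic interval $J=(a,c]$ with $|J|\ge2$ and midpoint $b$, the *side point* $q_J$ is the indicator vector of $(0,a]\cup(b,c]$.

There are $N+1$ path points and $N-1$ side points, so $|X_k|=2N$. For example,

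$$X_2=\{0000,\ 1000,\ 1100,\ 1110,\ 1111\}\cup\{0011,\ 0100,\ 1101\}.$$

With $h=|J|/2$, the points $p_a,p_b,p_c,q_J$ form a square. In particular,

$$\|q_J-p_a\|_1=\|q_J-p_c\|_1=h,\qquad\|q_J-p_b\|_1=2h. \tag{2}$$

**Theorem 2.1.** *Let $1\le D\le2$. If $X_k$ embeds into $\ell_1^d$ with distortion at most $D$, then $d\ge\frac12N^{1-H(1/D)}$.*

### 2.1. Proof

Let $f$ be the embedding. For each dyadic interval $J=(a,c]$, put

$$v_J=\frac{f(p_c)-f(p_a)}{|J|}.$$

Since $f$ is nonexpansive, $\|v_J\|_1\le1$. If $J$ has halves $L$ and $R$, then $v_J=(v_L+v_R)/2$. The dyadic intervals therefore form an averaging tree, with the uniform distribution on the two children of each internal node.

**Lemma 2.2.** *If $J$ has halves $L$ and $R$, then $\|v_L-v_R\|_1\ge4/D-2$.*

*Proof.* With the notation of (2),

$$\begin{aligned}h(v_L-v_R)&=2f(p_b)-f(p_a)-f(p_c)\\&=2\big(f(p_b)-f(q_J)\big)+\big(f(q_J)-f(p_a)\big)+\big(f(q_J)-f(p_c)\big).\end{aligned}$$

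The first term on the last line has norm at least $4h/D$. Each of the other two has norm at most $h$. $\square$

Take the distributions given by Claim 1. By (1) and Lemma 2.2, $\|P_L-P_R\|_1\ge4/D-2$.

Choose a half of $J$ uniformly, and draw a symbol from its distribution. The maximum likelihood rule identifies the half from the symbol with probability

$$\frac12\sum_\alpha\max\{P_L(\alpha),P_R(\alpha)\}=\frac12+\frac14\|P_L-P_R\|_1\ge\frac1D.$$

Since $1/D\ge1/2$, Fano's inequality [Cover and Thomas 2006] gives $I_J\ge(1-H(1/D))\ln2$.

Every walk from the root visits exactly $k$ internal nodes. Claim 1 now gives

$$\ln(2d)\ge k\,(1-H(1/D))\ln2,$$

which proves Theorem 2.1. $\square$

**Corollary 2.3.** *For $n\ge4$ and $1\le D\le2$, we have $d(n,D)\ge\frac18n^{1-H(1/D)}$. In particular, for $0<\varepsilon\le1$,*

$$d(n,1+\varepsilon)\ge\tfrac18\,n^{1-\varepsilon\log(e/\varepsilon)}.$$

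*Proof.* Choose $k$ with $2N\le n<4N$, and apply Theorem 2.1. For the second bound, note that $H(\frac1{1+\varepsilon})=H(\frac\varepsilon{1+\varepsilon})$. Also, $H(\delta)\le\delta\log(e/\delta)$, and the right-hand side increases on $(0,1]$. $\square$

### 2.2. A Matching Embedding

We now show that the analysis above loses nothing in the exponent.

**Theorem 2.4.** *Fix $D>1$, and let $n=|X_k|\to\infty$. The least $d$ for which $X_k$ embeds into $\ell_1^d$ with distortion at most $D$ is $n^{1-H(1/D)+o(1)}$ if $D\le2$. It is $O(\log n)$ if $D>2$.*

We first list all the distances in $X_k$. The *span* of $p_t$ is the real interval $[t,t]$, and the span of $q_{(a,c]}$ is $[a,c]$. Any two dyadic intervals are nested or disjoint. So, up to order, every pair of distinct points $x,y$ has one of two types.

- *Separated.* For some integer $t$, the span of $x$ lies in $[0,t]$ and the span of $y$ lies in $[t,N]$. Then $x\le p_t\le y$ coordinatewise, and $\|x-y\|_1=|y|-|x|$.
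- *Nested.* We have $x=q_J$, and the span of $y$ lies in $[a,b]$ or in $[b,c]$, in the notation of (2). Put $\delta=|y|-a$ in the first case and $\delta=c-|y|$ in the second. Then $0\le\delta\le h$ and $\|x-y\|_1=h+\delta$.

These are also the distances in a weighted graph. Join consecutive path points by edges of length 1, and join each $q_J$ to $p_a$ and $p_c$ by edges of length $h$. The graph is series-parallel. A separated pair is joined by a monotone path, and a nested pair by a path of length $h+\delta$ through $p_a$ or $p_c$.

*The Random Line Embedding.* Fix $\gamma\in[\frac12,1)$. The weights below form the classical binomial cascade. For each level $l=1,\dots,k$, toss an independent fair coin $\omega_l\in\{\text{left},\text{right}\}$. In every dyadic interval of length $2^{k-l+1}$, call the half named by $\omega_l$ *favored*.

For $1\le i\le N$, let $w_i$ be a product of $k$ factors. The $l$th factor is $2\gamma$ if $i$ lies in a favored half at level $l$, and $2(1-\gamma)$ otherwise. For fixed $i$, these factors are independent and have mean 1.

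Set $\tau(p_t)=t$. For $J=(a,c]$, set $\tau(q_J)=a$ if the left half of $J$ is favored, and $\tau(q_J)=c$ otherwise. Finally, put

$$\rho(x)=\sum_{i\le\tau(x)}w_i.$$

**Claim 3.** *For all $x,y\in X_k$, we have $\gamma\|x-y\|_1\le\mathbb E|\rho(x)-\rho(y)|\le\|x-y\|_1$.*

*Proof.* The total weight $w(J)$ of a dyadic interval has mean $|J|$. It depends only on the coins of levels before the one that splits $J$. Since

$$\rho(q_J)=\rho(p_a)+w(J)\cdot\mathbf 1[\text{the right half of }J\text{ is favored}], \tag{3}$$

we have $\mathbb E\rho(x)=|x|$ for every $x\in X_k$. For a separated pair, $\rho(x)\le\rho(y)$ always holds. Its expected distance is therefore exactly $|y|-|x|$.

Now take a nested pair $q_J,y$, and suppose that the span of $y$ lies in $[a,b]$. The other case is symmetric. Let $\omega_l$ be the coin that splits $J$, and let $\lambda$ be the factor that it gives to the left half. We always have $\rho(p_a)\le\rho(y)\le\rho(p_c)$. By independence of the coins, and by (3) if $y$ is a side point,

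$$\mathbb E[\rho(y)-\rho(p_a)\mid\omega_l]=\lambda\delta,\qquad\mathbb E[\rho(p_c)-\rho(p_a)\mid\omega_l]=2h.$$

If the left half is favored, then $\rho(q_J)=\rho(p_a)$, and the conditional expected distance is $2\gamma\delta$. Otherwise $\rho(q_J)=\rho(p_c)$, and it is $2h-2(1-\gamma)\delta$. Hence

$$\mathbb E|\rho(q_J)-\rho(y)|=h+(2\gamma-1)\delta.$$

This is at most $h+\delta$. It is at least $\gamma(h+\delta)$, because $\delta\le h$. $\square$

**Claim 4.** *For each pair $x,y$, there is a fixed interval of length at most $2\|x-y\|_1$ that always contains $\tau(x)$ and $\tau(y)$.*

*Proof.* For a nested pair, take $[a,c]$, which has length $2h$. For a separated pair, $|x|$ and $|y|$ are the midpoints of the two spans. Thus $t-\tau(x)$ lies in $[0,2(t-|x|)]$, and $\tau(y)-t$ lies in $[0,2(|y|-t)]$. $\square$

*Proof of Theorem 2.4.* Suppose first that $D\le2$. The lower bound is Theorem 2.1. For the upper bound, fix $\gamma\in(1/D,1)$ and put

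$$s=2^{k(1-H(\gamma))+k^{2/3}}.$$

Define $\rho'$ as we defined $\rho$, but replace every weight larger than $s$ by zero.

Let $\eta=\mathbb E[w_i\mathbf 1[w_i>s]]$, which does not depend on $i$. Under the probability measure with density $w_i$, the factors of $w_i$ remain independent, and each equals $2\gamma$ with probability $\gamma$. So $\log w_i$ has mean $k(1-H(\gamma))$ and variance $O_\gamma(k)$. Chebyshev's inequality gives $\eta=O_\gamma(k^{-1/3})$.

The distance $|\rho(x)-\rho(y)|$ is the sum of the weights between $\tau(x)$ and $\tau(y)$. Claims 3 and 4 therefore give

$$(\gamma-2\eta)\|x-y\|_1\le\mathbb E|\rho'(x)-\rho'(y)|\le\|x-y\|_1,\qquad|\rho'(x)-\rho'(y)|\le2s\|x-y\|_1.$$

Apply Claim 2 with a sufficiently small constant $\xi$. For large $k$, it gives distortion at most $D$ in dimension $O(s\log n)=n^{1-H(\gamma)+o(1)}$. Now let $\gamma$ decrease to $1/D$.

If $D>2$, take $\gamma=\frac12$. Then every $w_i$ equals 1. Claims 3 and 4 let us apply Claim 2 directly to $\rho$, with stretch 2, and we obtain dimension $O(\log n)$. $\square$

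## 3. *Recursive Hypercubes Raise the Exponent for Large Distortion*

Theorem 2.4 shows that the sets $X_k$ are of no use beyond distortion 2. For large distortion, we recursively replace edges by hypercubes. Recursive replacement of edges by a general graph is a standard operation [Lee and Raghavendra 2010; Jaffe et al. 2011].

Fix $D\ge4$, and put

$$m=2\left\lfloor\tfrac12\log D\right\rfloor,\qquad\beta(D)=\frac1{2D^2}\cdot\frac1{\big(1+m^{3/2}/\sqrt D\big)\big(1+4(\ln m)/m\big)}.$$

Then $m\ge2$ is even and $2^m\le D$. As $D\to\infty$, we have $2D^2\beta(D)=1-O(\log\log D/\log D)$.

**Theorem 3.1.** *Let $D\ge4$, and let $n\ge2$ satisfy $n\ge D\log n$. There is an explicit set of at most $n$ points in $\ell_1$ for which every embedding into $\ell_1^d$ with distortion at most $D$ has*

$$d\ge\frac12\left(\frac n{D\log n}\right)^{\beta(D)}.$$

### 3.1. The Point Set

Identify the vertices of the $m$-cube with the subsets of $[m]=\{1,\dots,m\}$. For a function $\psi$ on the vertices and an edge $e=(z,z\cup\{i\})$, write

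$$\nabla\psi(e)=\psi(z\cup\{i\})-\psi(z).$$

For $1\le t\le m$, the *layer* $E_t$ consists of the $m\binom{m-1}{t-1}$ edges with $|z|=t-1$. Let $\mu$ be the distribution that picks a uniform layer and then a uniform edge in it. Then

$$m^{-2}2^{-m}\le\mu(e)\le\tfrac14. \tag{4}$$

Equivalently, $\mu$ picks a uniform step of a uniformly random monotone path from $\emptyset$ to $[m]$. Hence

$$\mathbb E_{e\sim\mu}\nabla\psi(e)=\frac{\psi([m])-\psi(\emptyset)}m. \tag{5}$$

**Claim 5.** $\operatorname{Ent}(\mu)\le m/2+2\ln m$.

*Proof.* With $r=m-1$, we have

$$\operatorname{Ent}(\mu)=2\ln m+\frac1m\sum_{j=0}^r\ln\binom rj.$$

Put $\varphi=(\ln2)H$. Then $\ln\binom rj\le r\varphi(j/r)$. The function $\varphi$ is concave and vanishes at 0 and 1, so the trapezoid rule gives

$$\frac1r\sum_{j=0}^r\varphi(j/r)\le\int_0^1\varphi=\frac12.$$

The sum of the logarithms is thus at most $r^2/2\le m^2/2$. $\square$

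Let $T=n/(D\log n)\ge1$. For a word $u=e_1\cdots e_l$ whose letters are edges of the cube, put $\pi(u)=\prod_j\mu(e_j)$. Call $u$ *active* if $\pi(u)\ge1/T$. Our tree has the active words as its internal nodes, and the children of an active word $u$ are all the words $ue$. This is the stopping rule of Tunstall [1967] from source coding.

By (4), active words have length less than $k=\lfloor\frac12\log T\rfloor+1$. Since $T\le n/4$, we have $k\le\log n$. There are at most $T$ active words of each length, and so at most $kT$ in all.

We now place the points in $\{0,1\}^{m^k}$. Each node $u$ of length $l$ receives a point $x_u$ and a block $B_u$ of $m^{k-l}$ coordinates on which $x_u$ vanishes. At the root, $x_u=0$ and $B_u$ contains every coordinate.

If $u$ is active, divide $B_u$ into $m$ equal consecutive parts $B_{u,1},\dots,B_{u,m}$, and define

$$x_u(z)=x_u+\sum_{i\in z}\mathbf 1_{B_{u,i}}\qquad(z\subseteq[m]).$$

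These $2^m$ points form a copy of the $m$-cube, scaled by $|B_u|/m$. For $e=(z,z\cup\{i\})$, the child $ue$ receives $x_{ue}=x_u(z)$ and $B_{ue}=B_{u,i}$.

Our point set $Y$ is the union of the cubes of all active words. Its size is at most $2^mkT\le n$.

### 3.2. The Information in One Cube

The constraint imposed by the diagonals comes from the inequality of Enflo [1969], applied inside one level of the cube.

**Lemma 3.2.** *Let $\psi$ be a real function on the $m$-cube, let $c\in\mathbb R$, and let $1\le t\le m/2$. If $(x,y)$ is a uniformly random pair of disjoint $t$-subsets of $[m]$, then*

$$\mathbb E\big(\psi(x)-\psi(y)\big)^2\le2t\left(1+\frac2m\right)\mathbb E_{e\in E_t}\big(\nabla\psi(e)-c\big)^2.$$

*Proof.* Enflo's inequality says that every $g:\{-1,1\}^t\to\mathbb R$ satisfies

$$\mathbb E\big(g(\zeta)-g(-\zeta)\big)^2\le\sum_{s=1}^t\mathbb E\big(g(\zeta)-g(\zeta^{(s)})\big)^2,$$

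where $\zeta$ is uniform and $\zeta^{(s)}$ is $\zeta$ with its $s$th sign flipped. Indeed, in Fourier terms the two sides are $4\sum_{|S|\text{ odd}}\hat g(S)^2$ and $4\sum_S|S|\hat g(S)^2$.

Choose a uniformly random sequence of $t$ disjoint pairs of elements of $[m]$. The sets that contain one element from each pair, and nothing else, form a $t$-cube. Apply Enflo's inequality to $\psi$ on this cube, and average over the pairs. This gives

$$\mathbb E\big(\psi(x)-\psi(y)\big)^2\le t\,\mathbb E\big(\psi(z\cup\{i\})-\psi(z\cup\{j\})\big)^2,$$

where $z$ is a uniform $(t-1)$-set and $i\ne j$ are uniform outside $z$.

There are $r=m-t+1$ elements outside $z$. Given $z$, the last expectation equals $\frac{2r}{r-1}$ times the variance over $i$ of $\psi(z\cup\{i\})-\psi(z)$. This variance is at most the mean squared deviation from $c$. Finally, $r-1\ge m/2$. $\square$

In the next two lemmas, $F$ maps the $m$-cube into $\ell_1^d$ and satisfies

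$$\|F(x)-F(y)\|_1\ge|x\triangle y|/D\qquad\text{for all }x,y.$$

For each edge $e$, the distribution $P_e$ represents $\nabla F(e)$. We put $P=\mathbb E_{e\sim\mu}P_e$, and

$$\sigma_\alpha=\Big(\mathbb E_{e\sim\mu}\big(P_e(\alpha)-P(\alpha)\big)^2\Big)^{1/2},\qquad\sigma=\sum_\alpha\sigma_\alpha,$$

where $\alpha$ ranges over the $2d$ symbols.

**Lemma 3.3.** $\sigma^2\ge m/(2D^2)$.

*Proof.* Define $\sigma_{\alpha,t}$ like $\sigma_\alpha$, but with $e$ uniform in $E_t$ and with the same $P$. Then $\sigma_\alpha^2=\frac1m\sum_t\sigma_{\alpha,t}^2$.

For the coordinate $F_j$, let $c_j=P(j,+)-P(j,-)$. By the triangle inequality,

$$\Big(\mathbb E_{e\in E_t}\big(\nabla F_j(e)-c_j\big)^2\Big)^{1/2}\le\sigma_{(j,+),t}+\sigma_{(j,-),t}.$$

Let $t\le m/2$, and take $x,y$ as in Lemma 3.2. Applying that lemma to each coordinate gives

$$\frac{2t}D\le\sum_j\mathbb E|F_j(x)-F_j(y)|\le\sqrt{2t(1+2/m)}\;\sum_\alpha\sigma_{\alpha,t}.$$

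Therefore

$$\Big(\sum_\alpha\sigma_{\alpha,t}\Big)^2\ge\frac{2t}{(1+2/m)D^2}.$$

The same bound holds with $\sigma_{\alpha,m+1-t}$ on the left. To see this, repeat the argument for the map $z\mapsto-F([m]\setminus z)$, whose gradients on $E_t$ are those of $F$ on $E_{m+1-t}$.

Since $m$ is even, this covers every layer. By Minkowski's inequality,

$$\sigma^2\ge\frac1m\sum_{t=1}^m\Big(\sum_\alpha\sigma_{\alpha,t}\Big)^2\ge\frac2m\sum_{t=1}^{m/2}\frac{2t}{(1+2/m)D^2}=\frac m{2D^2}.\qquad\square$$

**Lemma 3.4.** *The information $I=\operatorname{Ent}(P)-\mathbb E_{e\sim\mu}\operatorname{Ent}(P_e)$ satisfies*

$$I\ge\frac m{4D^2\big(1+m^{3/2}/\sqrt D\big)}.$$

*Proof.* Discard the symbols with $P(\alpha)=0$, since every $P_e$ vanishes on them. For $p\ge0$ and $q>0$, Taylor's theorem gives

$$p\ln\frac pq-p+q\ge\frac{(p-q)^2}{2\max\{p,q\}}.$$

Let $K=m2^{m/2}\le m\sqrt D$. By (4), $|P_e(\alpha)-P(\alpha)|\le K\sigma_\alpha$ for every edge $e$. Hence

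$$\begin{aligned}I&=\mathbb E_{e\sim\mu}\sum_\alpha\left(P_e(\alpha)\ln\frac{P_e(\alpha)}{P(\alpha)}-P_e(\alpha)+P(\alpha)\right)\\&\ge\sum_\alpha\frac{\sigma_\alpha^2}{2(P(\alpha)+K\sigma_\alpha)}\ \ge\ \frac{\sigma^2}{2(1+K\sigma)}.\end{aligned}$$

The last step is the Cauchy–Schwarz inequality. The final expression increases with $\sigma$, so Lemma 3.3 lets us replace $\sigma$ by $\sqrt{m/2}/D$. At this value, $K\sigma\le m^{3/2}/\sqrt D$. $\square$

### 3.3. Proof of Theorem 3.1

Let $f$ embed $Y$ into $\ell_1^d$ with distortion at most $D$. For each node $u$, put

$$v_u=\frac{f(x_u+\mathbf 1_{B_u})-f(x_u)}{|B_u|}.$$

Both points in the numerator belong to $Y$, and $\|v_u\|_1\le1$.

For active $u$, let $F_u(z)=m\,f(x_u(z))/|B_u|$. Then $\nabla F_u(e)=v_{ue}$, and (5) gives $v_u=\mathbb E_{e\sim\mu}v_{ue}$. So we have an averaging tree, and its visiting probabilities are the numbers $\pi(u)$.

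Each $F_u$ satisfies $\|F_u(x)-F_u(y)\|_1\ge|x\triangle y|/D$. Lemma 3.4 and Claim 5 therefore show that

$$I_u\ge\beta(D)\operatorname{Ent}(\mu)\qquad\text{for every active }u.$$

Each step of the random walk increases $\ln(1/\pi)$ by $\operatorname{Ent}(\mu)$ in expectation. Every leaf has $\pi(u)<1/T$. Thus

$$\operatorname{Ent}(\mu)\sum_{u\text{ active}}\pi(u)=\sum_{u\text{ leaf}}\pi(u)\ln\frac1{\pi(u)}\ge\ln T.$$

By Claim 1,

$$\ln(2d)\ge\sum_{u\text{ active}}\pi(u)I_u\ge\beta(D)\ln T.$$

This proves Theorem 3.1. $\square$

## 4. *Conclusions*

We have shown that distortion $1+\varepsilon$ can require $n^{1-O(\varepsilon\log(1/\varepsilon))}$ dimensions in $\ell_1$, even for series-parallel metrics. Theorem 2.4 shows that the factor $\log(1/\varepsilon)$ cannot be removed for our sets. We do not know whether some other set requires $n^{1-O(\varepsilon)}$ dimensions.

For large constant distortion, we have raised the exponent to $(1-o(1))/(2D^2)$. Brinkman and Charikar asked whether the order $1/D^2$ can be improved, for example to $1/D$, and our results leave that question open. It would also be interesting to improve on the diamond graph at moderate distortions, where neither of our constructions does.

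## References

Andoni, A., Charikar, M., Neiman, O., and Nguyen, H. L. 2011. Near linear lower bound for dimension reduction in $\ell_1$. In *Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science*.

Brinkman, B., and Charikar, M. 2005. On the impossibility of dimension reduction in $\ell_1$. *J. ACM 52*, 5, 766–788.

Charikar, M., and Sahai, A. 2002. Dimension reduction in the $\ell_1$ norm. In *Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science*. 551–560.

Cover, T. M., and Thomas, J. A. 2006. *Elements of Information Theory*, 2nd ed. Wiley.

Enflo, P. 1969. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat. 8*, 103–105.

Jaffe, A., Lee, J. R., and Moharrami, M. 2011. On the optimality of gluing over scales. *Discrete Comput. Geom. 46*.

Johnson, W. B., and Lindenstrauss, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math. 26*, 189–206.

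Lee, J. R., de Mesmay, A., and Moharrami, M. 2013. Dimension reduction for finite trees in $\ell_1$. *Discrete Comput. Geom. 50*. arXiv:1108.2290.

Lee, J. R., and Naor, A. 2004. Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. *Geom. Funct. Anal. 14*, 4, 745–747.

Lee, J. R., and Raghavendra, P. 2010. Coarse differentiation and multi-flows in planar graphs. *Discrete Comput. Geom. 43*.

Naor, A., Pisier, G., and Schechtman, G. 2017. Impossibility of dimension reduction in the nuclear norm. arXiv:1710.08896.

Nayak, A. 1999. Optimal lower bounds for quantum automata and random access codes. In *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science*. 369–376.

Newman, I., and Rabinovich, Y. 2013. On multiplicative $\lambda$-approximations and some geometric applications. *SIAM J. Comput. 42*.

OpenAI. 2026. Subpolynomial dimension reduction in $L_p$. Preprint, github.com/openai/math.

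Regev, O. 2013. Entropy-based bounds on dimension reduction in $L_1$. *Isr. J. Math. 195*. arXiv:1108.1283.

Reis, V., and Rothvoss, T. 2026. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

Tunstall, B. P. 1967. *Synthesis of Noiseless Compression Codes*. Ph.D. dissertation, Georgia Institute of Technology.
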